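# On the functions that can be approximated by nested Bernoulli trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability of success in a sequence of nested Bernoulli trials is a polynomial in the initial success probability $p$. We ask which functions of $p$ are limits of these polynomials. For every fixed common length $n\geq2$ of the trials, every measurable function from $(0,1)$ to $[0,1]$ is a limit almost everywhere. For $n=2$, the limits at every point of $(0,1)$ are exactly the $[0,1]$-valued functions of Baire class one; for $n\geq3$ we prove this locally. In contrast, uniform limits are analytic on a dense open set, and even $p/2$ is not a uniform limit on any interval. The main tool is a steering lemma, which uses only the success counts $0$, $1$, $n-1$ and $n$.

## 1. Introduction and main results

Consider an experiment that succeeds with probability $p$. Repeat it $n_1$ times independently, and declare the series a success if exactly $m_1$ repetitions succeed. This happens with probability $b_{n_1,m_1}(p)$, where
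$$b_{n,m}(p)=\binom nm p^m(1-p)^{n-m},\qquad 0\leq m\leq n .$$
The series is itself an experiment, so the construction can be applied again. After $k$ stages the probability of success is
$$b_{n_k,m_k}\circ\dots\circ b_{n_1,m_1}(p).$$
We call such a polynomial a *nested probability*. We write $\mathcal N_n$ for the set of nested probabilities with $n_1=\dots=n_k=n$, where $k\geq1$ and the integers $m_i$ are arbitrary.

These quantities were introduced by Schlemm (2013) in connection with the frequentist interpretation of probability. He took each $m_i$ to be the expected number of successes, interpolating with the Gamma function, and showed that the probabilities then converge to a constant, which is asymptotic to $(2\pi n)^{-1/3}$ for large $n$. Along the expected counts, the initial probability is therefore forgotten. We ask what can be remembered along other counts: *which functions of $p$ are limits of nested probabilities?*

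Bernstein's proof of the Weierstrass theorem approximates every continuous function by linear combinations of the $b_{n,m}$, with $n$ tending to infinity. Here $n$ is fixed, there are no real coefficients to choose, and the only operation is composition. The set $\mathcal N_1$ consists of $p$ and $1-p$. For every other length, anything can occur.

**Theorem 1.1.** *Let $n\geq2$.*

*(i) Every Lebesgue measurable function $f:(0,1)\to[0,1]$ is the limit almost everywhere of a sequence in $\mathcal N_n$.*

*(ii) If $p_1,\dots,p_r\in(0,1)$ are distinct, then the vectors $(F(p_1),\dots,F(p_r))$, $F\in\mathcal N_n$, are dense in $[0,1]^r$.*

For trials of length two we can dispense with the exceptional null set. Recall that a function is of Baire class one if it is a pointwise limit of continuous functions.

**Theorem 1.2.** *A function $f:(0,1)\to[0,1]$ is the limit at every point of a sequence in $\mathcal N_2$ if and only if it is of Baire class one. For $n\geq3$, every point of $(0,1)$ lies in an open interval on which the same statement holds for $\mathcal N_n$.*

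In particular, every continuous function from $(0,1)$ to $[0,1]$ is a pointwise limit of compositions of $p^2$, $2p(1-p)$ and $(1-p)^2$. Our last result shows that the convergence cannot in general be uniform on any interval, even if the lengths may vary. We denote by $Sf=f'''/f'-\frac32(f''/f')^2$ the Schwarzian derivative.

**Theorem 1.3.** *Let $f$ be a non-constant uniform limit, on a compact interval $I\subset(0,1)$, of nested probabilities with arbitrary lengths. Then $f$ maps some open interval $I'\subset I$ onto $(\min f,\max f)$ as a real-analytic diffeomorphism. Moreover, $Sf\leq-3/2$ on $I'$, unless $f(p)\equiv p$ or $f(p)\equiv1-p$.*

Applying this to subintervals shows that every uniform limit is analytic on a dense open set. Neither $p/2$ nor $\sqrt p$ is a uniform limit on any interval, since their Schwarzian derivatives are non-negative.

We are not aware of earlier work on this question, but there are two related lines of research. The first concerns the amplification of probabilities. Moore and Shannon (1956) and Valiant (1984) obtained threshold functions by iterating monotone Boolean functions. Papadimitriou, Petti and Vempala (2016) approximated increasing staircases whose steps meet the diagonal, using randomly chosen building blocks of unrestricted size. Theorem 1.1 needs neither a random choice nor large blocks, and it imposes no condition on the shape of the limit.

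The second concerns approximation by composition. Jarník and Knichal (1935) constructed two continuous self-maps of $[0,1]$ whose compositions are uniformly dense. Cai (2023) proved density in $L^q$ on an interval for compositions of two piecewise linear functions with arbitrary affine maps. Cai (2024) gave a finite family of piecewise linear maps whose compositions are dense in $L^q$ in dimension at least two. In these results the generators are designed for the purpose or carry free parameters. Ours are prescribed polynomials, and by Theorem 1.3 they cannot imitate a general affine map uniformly.

## 2. Proofs

We fix $n\geq2$ until the proof of Theorem 1.3. Powers of maps denote iterates, and $\operatorname{Leb}$ is Lebesgue measure. We use the decreasing diffeomorphism $E(y)=\exp(-n^y)$ from $\mathbb R$ to $(0,1)$, which has bounded derivative, and put
$$T=E^{-1}\circ b_{n,n}\circ E,\qquad G=E^{-1}\circ(1-b_{n,n-1})\circ E .$$
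A *word* $w$ is a finite composition of the letters $T$ and $G$, and $|w|$ is its number of letters. Since $b_{n,m}(1-p)=b_{n,n-m}(p)$, the reflection in each $G$ is absorbed by the next letter. Hence
$$E\circ T\circ w\circ E^{-1}\in\mathcal N_n\quad\text{for every word }w. \tag{1}$$

We have $T(y)=y+1$ and, with $s=n^y$,
$$n^{G(y)}=-\log\left(1-n e^{-(n-1)s}(1-e^{-s})\right).$$
The function $g=T-G$ is positive because $1-b_{n,n-1}>b_{n,n}$. The right-hand side above is analytic at $s=0$, with expansion $ns-\binom n2s^2+\cdots$. For large $s$ it equals $ne^{-(n-1)s}$ times a power series in $e^{-s}$ with constant term $1$. With $\kappa=(n-1)/(2\log n)$, it follows that
$$g(y)\sim\kappa n^y,\qquad g'(y)=O(n^y)\qquad(y\to-\infty), \tag{2}$$
$$G(y)\sim-2\kappa n^y,\qquad G'(y)\sim-(n-1)n^y\qquad(y\to+\infty). \tag{3}$$
The only critical point of $G$ is $c=E^{-1}(1-1/n)$, where it has a non-degenerate global maximum. We put $v=G(c)$ and $\lambda=-G''(c)/2>0$.

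Far to the left, all words act almost as translations.

**Lemma 2.1.** *For every $\varepsilon>0$ there is $Y(\varepsilon)\leq0$ such that, for every word $w$ and every $y$ with $y+|w|\leq Y(\varepsilon)$,*
$$\big|w(y)-y-|w|\big|\leq\varepsilon\quad\text{and}\quad \tfrac12\leq w'(y)\leq2 .$$

*Proof.* Since $G<T$, the position after $i$ letters is at most $y+i$. By (2), the sums of $g$ and of $|g'|$ along the orbit are therefore $O(n^{y+|w|})$. ∎

The small difference between the two letters is our means of control. The idea behind the next lemma is that a sum of sufficiently many thin Cantor sets contains an interval, as in Hall (1947) and Astels (2000).

**Lemma 2.2 (Steering).** *Let $z\in\mathbb R$ and $A\geq1$. There are an integer $L$ and a real number $D$, with $|D|\geq A$, such that for every $t\in[-A,A]$ some word $w$ of length $L$ satisfies*
$$|w(z)-t|\leq D^{-2}\qquad\text{and}\qquad |w'(y)/D-1|\leq1/A\quad\text{for }|y-z|\leq A/|D| .$$

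*Proof.* Put $r=5n^2$. Let $j$ be a large integer, $N=n^j$ and $\Gamma=G\circ T^j$. Asymptotic notation refers to $j\to\infty$, with $n$, $z$ and $A$ fixed. Set $z_0=z$, and for $1\leq i\leq r+1$ choose the integer $\ell_i$ so that
$$z_i=\Gamma(z_{i-1})+\ell_i\in[0,1).$$
By (3), both $\ell_i$ and the modulus of $d_i=\Gamma'(z_{i-1})$ are of exact order $N$. Put $\Lambda_i=d_{i+1}\cdots d_{r+1}$, with $\Lambda_{r+1}=1$, and $D=\Lambda_0$. Our reference word applies the blocks $T^{\ell_i}\circ\Gamma$ in the order $i=1,\dots,r+1$.

Along the reference orbit of $z$, the $h$-th last letter of block $i$ acts at the point $z_i-h$. To first order, replacing it by $G$ changes the final position by
$$e_{i,h}=-\kappa n^{z_i-h}\Lambda_i .$$
We call the pair $(i,h)$ a *switch* if $1\leq i\leq r$ and its *level* $\lfloor\log_n|e_{i,h}|\rfloor$ lies in $[s_-,s_+]$, where $s_-=-3(r+1)j$ and $s_+=\lfloor j/2\rfloor$. This forces $j/2-O(1)\leq h\leq O(j)$, so that $1\leq h\leq\ell_i$. There are exactly $r$ switches on each level. The switches in block $i$ satisfy
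$$\sum_h n^{-h}=O\big(N^{1/2}/|\Lambda_i|\big)=O(N^{-1/2}). \tag{4}$$

Replace the letter at each switch by $T-\sigma_{i,h}\,g$, where $\sigma_{i,h}\in[0,1]$, and let $W(y,\sigma)$ be the resulting map. It is a word whenever all $\sigma_{i,h}$ are $0$ or $1$.

Suppose that $|y-z|\leq N^{1/2}/|D|$. We claim that, during the last $\ell_i$ letters of block $i$, the orbit of $y$ stays within $O(N^{1/2}/|\Lambda_i|)$ of the reference orbit. By induction, it enters the block at distance $O(N^{1/2}/|\Lambda_{i-1}|)=o(1)$ from $z_{i-1}$. Within that distance $\Gamma'=d_i(1+o(1))$, by (3). Afterwards, as long as the deviation is at most $1$, the switch $(i,h)$ adds $O(n^{-h})$ to it. So the claim follows from (4).

By (2) and (4), any product of the derivatives of distinct modified letters along the orbit is $1+o(1)$. The chain rule now gives, uniformly in $y$, $\sigma$ and $(i,h)$,
$$W=O(N^{1/2}),\qquad \frac{\partial W}{\partial y}=D(1+o(1)),\qquad\frac{\partial W}{\partial\sigma_{i,h}}=e_{i,h}(1+o(1)). \tag{5}$$

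Start at the vertex of the cube at which $W(z,\cdot)$ takes its minimum $W_0$. By (5), flipping a switch of level $s$ away from its initial state raises the value by an amount between $n^s/2$ and $2n^{s+1}$, whatever the state of the others. Given $t\in[W_0,W_0+n^{s_+}]$, go through the switches in order of decreasing level, and flip each one unless this would take the value above $t$.

Suppose that the deficit before level $s$ is at most $2n^{s+2}$, as it is for $s=s_+$. Since $rn^s/2>2n^{s+2}$, some switch of level $s$ is not flipped. The deficit after that level is therefore at most $2n^{s+1}$. By induction, the final deficit is at most $2nN^{-3(r+1)}\leq D^{-2}$.

Finally, we subtract $\lceil W_0+A\rceil=O(N^{1/2})$ from $\ell_{r+1}$, which remains positive. This translates $W$ so that the interval of attainable targets contains $[-A,A]$. All the words have the same length, and the estimate for their derivatives is contained in (5). ∎

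In particular, any point can be moved into any open interval by a word whose derivative at that point is non-zero.

We next steer the critical value back to the critical point and rescale. This produces the whole quadratic family, as in the renormalisation near a homoclinic tangency (Palis and Takens, 1993). Rescaled returns were used to approximate prescribed maps by Turaev (2003).

Let $\mathcal Q$ be the closure, under locally uniform convergence on $\mathbb R$, of the set of compositions of real polynomials of degree at most two. It is closed under composition.

**Lemma 2.3.** *There are a compact interval $J$, a word $u$ and a continuous, strictly increasing function $\phi:J\to\mathbb R$ with the following properties. The word $u$ contains the letter $G$, maps $J$ into its interior, and satisfies $0<u'<1$ on $J$. For every $Q\in\mathcal Q$, the function $Q\circ\phi$ is a uniform limit of words on $J$.*

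*Proof.* Apply Lemma 2.2 with $z=v$ and $A=j$ to obtain numbers $D_j$ and words $w_{j,t}$. For $|t|,|x|\leq j$, they satisfy
$$|w_{j,t}(v+x/D_j)-t-x|\leq|x|/j+D_j^{-2}.$$
Put $\chi_j(x)=v+x/D_j^2$. For fixed $\tau,b\in\mathbb R$, Taylor expansion of $G$ at $c$ gives, locally uniformly as $j\to\infty$,
$$\chi_j^{-1}\circ G\circ w_{j,c+\tau/D_j}\circ\chi_j(x)\to-\lambda(x+\tau)^2, \tag{6}$$
and we also have
$$w_{j,b}\circ w_{j,v}\circ\chi_j(x)\to x+b. \tag{7}$$
In (6) the first derivatives converge as well, by the derivative estimate in Lemma 2.2.

For $\tau=-3/(16\lambda)$, the limit in (6) has a fixed point with multiplier $1/2$. So for one large $j$, the word $u=G\circ w_{j,c+\tau/D_j}$ has the stated properties on a suitable interval $J$. Let $\zeta$ be its fixed point in $J$, and let $\mu=u'(\zeta)$. The product $\prod_{i\geq0}(u'\circ u^i/\mu)$ converges uniformly on $J$ to a positive function. Hence $\mu^{-k}(u^k-\zeta)$ converges uniformly to a strictly increasing function $\phi$, the Koenigs coordinate of $u$.

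For each large $j$, apply Lemma 2.2 with $z=\zeta$, $A=jD_j^2$ and $t=v$, to obtain a number $\tilde D_j$ and a word $\tilde w_j$. Choose integers $k_j\to\infty$ such that $a_j=D_j^2\tilde D_j\mu^{k_j}$ has modulus in $[\mu,1]$. From now on $j$ runs through a subsequence along which $a_j\to a\neq0$. For every fixed $i\geq0$,
$$\chi_j^{-1}\circ\tilde w_j\circ u^{k_j+i}\to a\mu^i\phi\quad\text{uniformly on }J. \tag{8}$$

Let $\mathcal F$ be the set of uniform limits on $J$ of sequences $\chi_j^{-1}\circ F_j$, where the $F_j$ are words. Let $\mathcal H$ be the uniform closure of $\{f+b:f\in\mathcal F,\ b\in\mathbb R\}$. By (7), every element of $\mathcal H$ is a uniform limit of words. The set $\mathcal H$ is invariant under adding constants and, by (6), under $f\mapsto-\lambda f^2$, where $f^2$ is here the pointwise square.

Let $\mathcal H_0$ be the closed set of those $f$ all of whose real multiples lie in $\mathcal H$. If $\varepsilon f\in\mathcal H$ for a sequence of non-zero $\varepsilon\to0$, then $f\in\mathcal H_0$. Indeed, for any real $\theta$, the choice $\tau=-\theta/(2\lambda\varepsilon)$ gives
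$$-\lambda(\varepsilon f+\tau)^2+\lambda\tau^2=\theta f-\lambda\varepsilon^2f^2\to\theta f.$$
By (8), this shows that $\phi\in\mathcal H_0$. It also shows that $\mathcal H_0$ is invariant under squaring. Since $\mathcal H_0$ is invariant under affine maps too, it contains $Q\circ\phi$ for every $Q\in\mathcal Q$. ∎

We keep $J$, $u$, $\zeta$ and $\phi$ fixed. The elements of $\mathcal Q$ that we need are
$$\Phi_{a,b,\delta}(x)=x\vee a+\frac{(b-a)\delta}{(x\vee a)-a+\delta},\qquad a<b,\ \delta>0,$$
where $x\vee a=\max\{x,a\}$. This function equals $b$ on $(-\infty,a]$ and is convex on $[a,\infty)$. As $\delta\to0$, it tends to the identity uniformly on $[a+\eta,\infty)$, for every $\eta>0$.

**Lemma 2.4.** *The functions $x\mapsto x\vee a$ and $\Phi_{a,b,\delta}$ belong to $\mathcal Q$. Consequently, if $K_1,\dots,K_r\subset J$ are disjoint compact sets, $q_1,\dots,q_r\in\mathbb R$ and $\varepsilon>0$, then some word is within $\varepsilon$ of $q_i$ on $K_i$ for every $i$.*

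*Proof.* It suffices to work on an interval $[-R,R]$ with $R>|a|$. Let $\mathcal Q_R$ be the uniform closure of the restrictions of $\mathcal Q$ to this interval, and let $f\in\mathcal Q_R$ be positive.

By the convergence of Euler's method for $\dot x=-x^2$, the $k$-th iterate of $x\mapsto x-x^2/k$ tends to $x/(1+x)$, locally uniformly on $(-1,\infty)$. Taking $x=f-1$, we see that $1/f\in\mathcal Q_R$. The function $h=1/(1+f)$ satisfies $1/(h(1-h))=f+2+1/f$. After scaling, we conclude that
$$f+\eta/f\in\mathcal Q_R\quad\text{for all positive }f\in\mathcal Q_R\text{ and all }\eta>0. \tag{9}$$

It follows that the non-negative elements of $\mathcal Q_R$ are preserved by
$$\rho(d)=\frac{d^2}{d+\delta}=(d+\delta)+\frac{\delta^2}{d+\delta}-2\delta .$$
For $d\geq0$, the decrement $d-\rho(d)$ lies in $[0,\delta]$, and it is at least $\delta/(1+\sqrt\delta)$ if $d\geq\sqrt\delta$. With $\delta=t/k$, we obtain
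$$(d-t)\vee0\leq\rho^k(d)\leq\Big(d-\frac t{1+\sqrt\delta}\Big)\vee\sqrt\delta .$$
Taking $d=x+R$, $t=a+R$ and $k\to\infty$ shows that $x\vee a\in\mathcal Q_R$. Then (9), with $f=(x\vee a)-a+\delta$, gives $\Phi_{a,b,\delta}\in\mathcal Q_R$ for every $\delta>0$.

For the last assertion, we split each $K_i$ into finitely many compact pieces and relabel. We may then assume that $\phi(K_i)\subset(a_{i-1},a_i)$, where $a_0<\dots<a_r$. Choose $B$ such that $q_i+B>a_r$ for all $i$. As $\delta\to0$,
$$\Phi_{a_r,q_r+B,\delta}\circ\dots\circ\Phi_{a_1,q_1+B,\delta}-B\to q_i\quad\text{uniformly on }\phi(K_i),$$
and Lemma 2.3 applies. ∎

It remains to bring points into $J$ without confusing them. We call a word $w$ *holding* if it maps $J$ into its interior and $0<|w'|<1$ on $J$. Holding words are injective on $J$, and their compositions are holding.

**Lemma 2.5.** *Every finite set $X\subset\mathbb R$ is mapped injectively into the interior of $J$ by a word whose derivative does not vanish on $X$.*

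*Proof.* We first show that there is a constant $B$ such that, for every sufficiently negative $y$, some holding word $w$ satisfies
$$|w|\leq B-y,\qquad w(y)\in(\operatorname{int}J)\setminus w(J),\qquad w'(y)\neq0. \tag{10}$$

By Lemma 2.2 and compactness, there are $\eta>0$ and a finite set of words with the following property. For each $t\in[0,1]$, one of them, say $V_t$, maps $[t-\eta,t+\eta]$ into $\operatorname{int}J$ with non-vanishing derivative. Put $t_0=Y(\eta/5)$ and $X_0=[t_0-|u|,t_0]$. Precomposing with powers of $T$, we obtain such words $V_t$ for all $t\in X_0$, again from a finite set. Let $B$ bound their lengths.

Lemma 2.2 also gives words $w_t$, $t\in X_0$, of a common length $L$, with
$$|w_t(\zeta)-t-\eta/2|<\eta/10,\qquad w_t'(\zeta)\neq0.$$
These, too, form a finite set.

Given $y$, choose $k$ such that $t=y+k|u|+L\in X_0$. By Lemma 2.1, the word $w_t\circ u^k$ maps $y$ to within $\eta/5$ of $t$, with non-zero derivative. If $y$ is sufficiently negative, then $k$ is large. The same word then maps $J$ to within $\eta/5$ of $t+\eta/2$, with a derivative that is non-zero and as small as we please. Thus $w=V_t\circ w_t\circ u^k$ is holding and satisfies (10).

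Now let $X=\{x_1<\dots<x_r\}$ and $y_i=G\circ T^j(x_i)$. By (3), as $j\to\infty$, we have $y_1\to-\infty$ and $y_i-y_{i+1}\to\infty$, and the derivative of $G\circ T^j$ on $X$ is eventually non-zero. Apply the word $w$ given by (10) for $y=y_1$. For $i\geq2$,
$$y_i+|w|\leq y_i-y_1+B\to-\infty.$$
By Lemma 2.1, the points $w(y_2),\dots,w(y_r)$ again tend to $-\infty$, their gaps tend to infinity, and $w'(y_i)\neq0$. We can therefore repeat the step until all $r$ points are in $\operatorname{int}J$. They remain distinct by (10), since all the words used are holding. ∎

The next lemma is the counterpart for sets of positive measure.

**Lemma 2.6.** *Let $I_1,\dots,I_r\subset\mathbb R$ be disjoint compact intervals and $\varepsilon>0$. There are a word $w$ and compact sets $K_i\subset I_i$, with $\sum_i\operatorname{Leb}(I_i\setminus K_i)<\varepsilon$, such that the sets $w(K_i)$ are disjoint subsets of $J$.*

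*Proof.* We begin with an absorbing interval for $u$. Put $Y=Y(1/2)$. Since $u$ contains the letter $G$, it has an upper bound $M\geq Y+1$. Let $m\leq Y-|u|-1$ be a lower bound for $u$ on $[Y-|u|,M]$, and put $K=[m,M]$. By Lemma 2.1, $u(y)>y$ for $y\leq Y-|u|$, so $u(K)\subset K$. The same lemma shows that $u^i(y)\in K$ if $y\leq Y$ and $i=\lfloor(Y-y)/|u|\rfloor$. Hence
$$u^k\big([Y-k|u|,M]\big)\subset K\quad\text{for all }k\geq0. \tag{11}$$
In particular, every compact set is mapped into $K$ by all high iterates of $u$.

For $x\in K$, Lemma 2.5 applied to $\{\zeta,x\}$ gives a word $w_x$ that maps $\zeta$ and a neighbourhood of $x$ into $\operatorname{int}J$, with $w_x'(\zeta)\neq0$. Cover $K$ by finitely many of these neighbourhoods, and form the words $u^{k'}\circ w_x\circ u^k$, first taking $k$ large and then $k'$. This gives a finite set $\mathcal W$ of holding words that map $K$ into $K$, such that every point of $K$ is mapped into $J$ by one of them.

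Given a finite measure on $K$, some word in $\mathcal W$ moves into $J$ at least the fraction $1/\#\mathcal W$ of the mass outside $J$. Mass inside $J$ stays there. Fix $\eta>0$. By repetition, all but a fraction $\eta$ of the mass is moved into $J$ by a holding word $V$ of length at most $C$, where $C$ does not depend on the measure.

By (11), we may apply this to the image under $u^k$ of Lebesgue measure on $[Y-k|u|,Y]$, for any $k$. Put
$$U=V\circ u^k,\qquad \ell=|U|,\qquad \Delta=[Y-\ell-1,Y+1].$$
The points of $\Delta$ that $U$ does not map into $J$ have measure at most $\eta\ell+C+2$. We fix $k$ so large that this is less than $2\eta\ell$.

The word $U$ is holding, so its iterates shrink $J$ to a point $\xi$. Being analytic and non-constant, $U$ takes the value $\xi$ only finitely often on $\Delta$. There is therefore a compact set $\Omega\subset\Delta$ with $\operatorname{Leb}(\Delta\setminus\Omega)<2\eta\ell$ and $U(\Omega)\subset J\setminus\{\xi\}$. Choose $d$ such that $U^d(J)$ does not meet $U(\Omega)$. As $U$ is injective on $J$,
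$$U^a(\Omega)\cap U^{a'}(\Omega)=\emptyset\quad\text{whenever }1\leq a\leq a'-d. \tag{12}$$

For integers $h\geq0$, let $\Delta_h=[Y-(h+1)\ell,Y-h\ell]$. By Lemma 2.1, $U^h$ maps $\Delta_h$ into $\Delta$ with derivative at least $1/2$. So the compact set $\Omega_h=\{y\in\Delta_h:U^h(y)\in\Omega\}$ misses at most a fraction $4\eta$ of $\Delta_h$.

Let $I=[-R,R]$ contain all the $I_i$, and put $\Gamma=G\circ T^j$. By (3), the following hold for large $j$:

- $\Gamma$ maps $I$ diffeomorphically onto a subinterval of $(-\infty,Y]$ of length at least $2\ell$;
- $\max_I|\Gamma'|\leq2n^{2R}\min_I|\Gamma'|$;
- the intervals $\Gamma(I_i)$ are more than $(d+1)\ell$ apart.

By the first property, $\bigcup_h\Omega_h$ misses at most a fraction $8\eta$ of $\Gamma(I)$. By the second, the compact sets $K_i=I_i\cap\Gamma^{-1}(\bigcup_h\Omega_h)$ satisfy
$$\sum_i\operatorname{Leb}(I_i\setminus K_i)\leq32Rn^{2R}\eta,$$
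which is less than $\varepsilon$ if $\eta$ was chosen small enough.

Let $H$ exceed every $h$ for which $\Delta_h$ meets $\Gamma(I)$, and put $w=U^H\circ\Gamma$. If $y\in I$ and $\Gamma(y)\in\Omega_h$, then $w(y)\in U^{H-h}(\Omega)\subset J$. By the third property, indices $h$ arising from different $K_i$ differ by more than $d$. The sets $w(K_i)$ are thus disjoint by (12). ∎

These lemmas combine to give the first theorem.

*Proof of Theorem 1.1.* By Lemmas 2.6 and 2.4, any function that is constant on each of finitely many disjoint compact intervals is, on their union, a limit in measure of words. Since $E'$ is bounded, (1) shows that every step function from $(0,1)$ to $(0,1)$ is a limit in measure of elements of $\mathcal N_n$. Such step functions are dense in measure among the measurable functions from $(0,1)$ to $[0,1]$, and a sequence converging in measure has a subsequence converging almost everywhere. This proves (i). Part (ii) follows from Lemmas 2.5 and 2.4, together with (1). ∎

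The approximants in Lemma 2.4 make large excursions in the gaps between the sets $K_i$. For convergence at every point, we need to arrange that most excursions are small. We write $X^{[\varepsilon]}$ for the closed $\varepsilon$-neighbourhood of a set $X\subset\mathbb R$.

**Lemma 2.7.** *Let $f$ be continuous on $[\alpha,\beta]$, and let $\Pi_1\subset\dots\subset\Pi_k$ be finite subsets of $[\alpha,\beta]$ containing both endpoints. For every $\varepsilon>0$ there is $F\in\mathcal Q$ such that*
$$F([\alpha'+\varepsilon,\beta'])\subset f([\alpha',\beta'])^{[\varepsilon]}\quad\text{whenever }\alpha'<\beta'\text{ are neighbours in some }\Pi_i. \tag{13}$$

*Proof.* We prove a stronger statement by induction on $k\geq0$. Let $F_0\in\mathcal Q$ and $\beta<\gamma\leq M$, and suppose that $f([\alpha,\beta])$ lies in the interior of $R=F_0([\beta,\gamma])$. We claim that there is $F\in\mathcal Q$ satisfying (13) and
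$$F([\alpha,\gamma])\subset R^{[\varepsilon]},\qquad|F-F_0|\leq\varepsilon\ \text{ on }[\beta+\varepsilon,M]. \tag{14}$$
The lemma follows on taking $F_0$ affine. For $k=0$, condition (13) is void and $F(x)=F_0(x\vee\beta)$ will do.

Let $k\geq1$ and $\Pi_1=\{\beta=\beta_0>\dots>\beta_r=\alpha\}$. Choose $\beta^*\in(\beta,\gamma)$ such that $f([\alpha,\beta])$ lies in the interior of $F_0([\beta^*,\gamma])$. Let $\eta>0$ be so small that this inclusion survives any continuous perturbation of $F_0$ by at most $2r\eta$, and that $\eta<\beta^*-\beta$ and $2r\eta\leq\varepsilon$. We construct $F_1,\dots,F_r\in\mathcal Q$ such that

(a) $F_i$ satisfies (13), with $2\eta$ in place of $\varepsilon$, for all pairs of neighbours lying in $[\beta_i,\beta_{i-1}]$;

(b) $|F_i-F_{i-1}|\leq2\eta$ on $[\beta_{i-1}+\eta,M]$;

(c) $F_i([\beta_i,\gamma])\subset R^{[2i\eta]}$.

Then $F=F_r$ satisfies (13) and (14).

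Suppose that $F_{i-1}$ has been constructed, and put $a=\beta_{i-1}$. By (b) and the choice of $\eta$, the interior of $F_{i-1}([\beta^*,\gamma])$ contains $f([\alpha,\beta])$. So there is an interval $[b',b]\subset[\beta^*,\gamma]$ whose image $R_i=F_{i-1}([b',b])$ satisfies
$$f([\beta_i,a])\subset\operatorname{int}R_i,\qquad R_i\subset f([\beta_i,a])^{[\eta]}.$$
Let $\Phi=\Phi_{a,b,\delta}$, with $\delta$ so small that $\Phi(a+\eta)<b'$ and $|F_{i-1}\circ\Phi-F_{i-1}|\leq\eta$ on $[a+\eta,M]$. By convexity, $\Phi([a,a+\eta])\subset[a,b]$, and there is $\gamma'\in(a,a+\eta)$ with $\Phi([a,\gamma'])=[b',b]$.

Apply the induction hypothesis on $[\beta_i,a]$ to the restrictions of $\Pi_2,\dots,\Pi_k$, with $F_{i-1}\circ\Phi$, $\gamma'$ and $\gamma'-a$ in the roles of $F_0$, $\gamma$ and $\varepsilon$. The resulting function $F_i$ satisfies (13) for these partitions with tolerance $\eta$, and
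$$F_i([\beta_i,\gamma'])\subset f([\beta_i,a])^{[2\eta]},\qquad|F_i-F_{i-1}\circ\Phi|\leq\eta\ \text{ on }[\gamma',M].$$
This gives (a) and (b). Property (c) follows by considering $[\beta_i,\gamma']$, $[\gamma',a+\eta]$ and $[a+\eta,\gamma]$ separately. ∎

*Proof of Theorem 1.2.* Pointwise limits of polynomials are of Baire class one, so only the converse needs proof. We prove it on any open interval $O\subset(0,1)$ such that each compact subinterval of $E^{-1}(O)$ is mapped injectively into $J$ by some word. By Lemma 2.2, every point lies in such an interval.

For $n=2$ we can take $O=(0,1)$. Indeed, the polynomial $P=1-b_{2,1}$ satisfies $2P(p)-1=(2p-1)^2$. So $v=c$, the map $G$ sends $(-\infty,c]$ injectively into itself, and its iterates converge to $c$ locally uniformly there. A compact interval is mapped injectively into this half-line by $G\circ T^j$, for large $j$. A power of $G$ then takes it into a neighbourhood of $c$ that some word maps injectively into $J$.

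Let $[\alpha,\beta]\subset O$, let the word $w$ map $E^{-1}([\alpha,\beta])$ injectively into $J$, and choose the sign so that $\theta=\pm\phi\circ w\circ E^{-1}$ is increasing on $[\alpha,\beta]$. For continuous $f:[\alpha,\beta]\to(0,1)$, apply Lemma 2.7 to $E^{-1}\circ f\circ\theta^{-1}-1$, with the partitions transported by $\theta$ and a sufficiently small tolerance. By Lemma 2.3 and (1), we find that (13) can be achieved for $f$ with $F\in\mathcal N_n$.

Now let $f:O\to[0,1]$ be the pointwise limit of continuous functions $f_k$, which we may assume to take values in $(0,1)$. We use Osgood's classical argument on points of uniform convergence. The sets
$$C_{i,l}=\{p\in O:|f_k(p)-f_{k'}(p)|\leq1/i\text{ for all }k,k'\geq l\}$$
are closed in $O$, and they cover $O$ for each $i$. Let $Z_k$ be the union of their boundaries in $O$ over $i,l\leq k$. This set is closed in $O$ and nowhere dense. Put $Z=\bigcup_kZ_k$. If $p\notin Z$, then for each $i$ the point $p$ is interior to some $C_{i,l}$, and hence
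$$f_k(p')\to f(p)\quad\text{as }k\to\infty\text{ and }p'\to p. \tag{15}$$

By Baire's theorem, $O\setminus Z$ contains a sequence of distinct points $\pi_1,\pi_2,\dots$ that is dense in $O$. Put $\Pi_i=\{\pi_1,\dots,\pi_i\}$. For $k\geq2$, let $[\alpha_k,\beta_k]$ be the convex hull of $\Pi_k$. Choose $i_k\geq k$ such that $f_k$ oscillates by at most $1/k$ between neighbours in $\Pi_{i_k}\cap[\alpha_k,\beta_k]$. Then choose $0<\varepsilon_k\leq1/k$ such that the intervals $[\pi_i,\pi_i+\varepsilon_k]$, $i\leq i_k$, do not meet $Z_k$. Let $F_k\in\mathcal N_n$ satisfy (13) for $f_k$, $\varepsilon_k$ and the partitions
$$(\Pi_i\cap[\alpha_k,\beta_k])\cup\{\alpha_k,\beta_k\},\qquad i\leq i_k.$$

If $p\in Z$, the finest partition gives $|F_k(p)-f_k(p)|\leq2/k$ for all large $k$, so $F_k(p)\to f(p)$. If $p\notin Z$, fix a large $i$, and let $\alpha'<p\leq\beta'$ be neighbours in $\Pi_i$. For all large $k$, the value $F_k(p)$ is within $1/k$ of $f_k([\alpha',\beta'])$. The interval $[\alpha',\beta']$ shrinks to $p$ as $i\to\infty$, so (15) again gives $F_k(p)\to f(p)$. ∎

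The proof of the last theorem is independent of the preceding lemmas. It uses two standard tools of one-dimensional dynamics: the Schwarzian derivative (Singer, 1978), and the compactness of inverse branches on slit planes, familiar from the Epstein class (de Melo and van Strien, 1993). Reality of the critical values would not suffice by itself, since polynomials with only real critical points are uniformly dense; see Bishop and Bishop (2026). We also need the fact that each stage folds the unit interval at most once.

*Proof of Theorem 1.3.* The polynomial $b_{n,m}$ has at most one critical point in $(0,1)$. This point cuts a compact subinterval of $(0,1)$ into at most two pieces, one of which has the same image as the whole subinterval. By induction on the number of stages, every nested probability $F$ therefore maps some open subinterval of $I$ diffeomorphically onto $\operatorname{int}F(I)$. Let $\psi_F$ be the inverse of this branch.

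All complex critical points of $b_{n,m}$ lie in $\{0,m/n,1\}$, so all critical values of $F$ are real. By the monodromy theorem, applied to each half-plane, $\psi_F$ extends to a holomorphic right inverse of $F$ on $(\mathbb C\setminus\mathbb R)\cup\operatorname{int}F(I)$. The extension is injective. It omits $\mathbb R\setminus I$, because $F$ is real on the real line.

Let $F_k\to f$ uniformly on $I$. By Montel's theorem, a subsequence of the $\psi_{F_k}$ converges locally uniformly on the domain $(\mathbb C\setminus\mathbb R)\cup(\min f,\max f)$. The limit $\psi$ is not identically infinite, since it maps $(\min f,\max f)$ into $I$, and so it is holomorphic. Uniform convergence gives $f(\psi(q))=q$ for $q\in(\min f,\max f)$. Thus $\psi$ is non-constant, and it is injective by Hurwitz's theorem. This proves the first assertion, with $I'=\psi((\min f,\max f))$. All derivatives of the inverse branches converge, so along the subsequence
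$$SF_k(\psi_{F_k}(q))\to Sf(\psi(q)). \tag{16}$$

Let $n\geq2$, and let $a_1,\dots,a_{n-1}\in[0,1]$ be the zeros of $b_{n,m}'$, listed with multiplicity. At every non-critical point of $(0,1)$,
$$Sb_{n,m}(p)=-\sum_i\frac1{(p-a_i)^2}-\frac12\Big(\sum_i\frac1{p-a_i}\Big)^2\leq-\frac32 .$$
The stages of length one are the maps $p$ and $1-p$. The chain rule
$$S(f_1\circ f_2)=(Sf_1\circ f_2)\,(f_2')^2+Sf_2$$
now shows that every nested probability other than these two satisfies $SF\leq-3/2$ at its non-critical points in $(0,1)$. If $f$ is neither $p$ nor $1-p$, this applies to $F_k$ for all large $k$, and (16) completes the proof. ∎
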